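# THE DEPTH OF SELF-EMBEDDING TESTS FOR CONTEXT-FREE LANGUAGES

Claude

*Autonomous unpublished manuscript*

#### Abstract

Let $L$ be a fixed context-free language, and let $u,\alpha,x,\beta,v$ have total length $n$. We ask how large the first $i$ with $u\alpha^ix\beta^iv\notin L$ can be, when there is one. It is always at most $2^{O(n^6)}$, and for a suitable language it reaches $2^{n^{6-o(1)}}$. When a fixed number $r$ of factors are pumped together, the exponent $6$ becomes $2r+2$. For linear languages and two factors it is $1$. The lower bound also shows that converting a unary nondeterministic pushdown automaton with $m$ transitions into a deterministic finite automaton costs $2^{m^{4-o(1)}}$ states in the worst case.

## 1. Introduction

The inference algorithm of Tanatsugu [6] obtains the variables of a grammar from the sets

$$M_W(\alpha,\beta)=\{x;\ \alpha^ix\beta^i\in W\text{ for all }i\ge0\},$$

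where $W$ is a derivative of the target language. Its Procedure DER tries $i=1,2,\dots$ until a round eliminates no sample string. The proof that some sample makes this rule correct consults $M_W(\alpha,\beta)$ itself, and gives no numerical bound on the number of rounds. This suggests a converse question to the pumping lemma, which seems not to have been asked: *in a fixed language, how long can a false pump survive?* We determine the growth exponent for both families treated in [6], the linear and the context-free languages. Lower-order factors are left open.

The closest earlier results concern one pumped factor. Pighizzini, Shallit and Wang [8] showed that converting a unary grammar in Chomsky normal form with $h$ variables into a deterministic finite automaton costs $2^{\Theta(h^2)}$ states. The product construction then gives the upper bound $2^{O(n^4)}$ for $r=1$. Their lower bound does not transfer, since a string of length $n$ cannot describe an arbitrary grammar with $n^2$ variables. Bishop et al. [12] use an upper bound of this kind to control distortion in groups. Pierre [7] showed that the largest rational index of a context-free language is $\exp\Theta(n^2/\log n)$. That result concerns shortest strings, whereas we must control the length of every computation. Ganty and Gutiérrez [10] achieve such control with pushdown automata that accept a single string, but its length is only exponential in their number of transitions.

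Our main tool is a pushdown automaton with $m$ transitions whose only string has length $2^{m^{2-o(1)}}$. It uses the convexity idea of Behrend [2], which Chandra, Furst and Lipton [4] brought into communication protocols. We combine it with an encoding after Greibach [3] and a lattice version of the least common multiple construction for unary automata [5]. The upper bounds follow the cycle decomposition method of Kopczyński [9]. In the linear case we also sum over pairs of components, as in [11].

Section 3 proves the general upper bound and prepares two constructions. Linear languages are treated in section 4, and the main theorem is proved in section 5.

## 2. Preliminaries

Following [6], we write $\bar uL\bar v=\{x;\ uxv\in L\}$ and $W_k(\alpha,\beta)=\bigcap_{i=0}^k\bar\alpha^iW\bar\beta^i$. Thus $M_W(\alpha,\beta)$ is the intersection of all $W_k(\alpha,\beta)$. We abbreviate context-free language to CFL, and denote the vector $(1,\dots,1)$ by $\mathbf 1$.

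**Definition 1.** An *$r$-pattern* is a tuple of strings $w=(u_0,\alpha_1,u_1,\dots,\alpha_r,u_r)$ with every $\alpha_j\ne\varepsilon$. For $\mathbf i\in\mathbb N^r$ put

$$w(\mathbf i)=u_0\alpha_1^{i_1}u_1\cdots\alpha_r^{i_r}u_r .$$

The *length* of $w$ is $|w(\mathbf 1)|$. Let $\delta_L(w)$ be the least $i\ge0$ with $w(i\mathbf 1)\notin L$, or $0$ if there is none. The *pumping depth* $D^r_L(n)$ is the maximum of $\delta_L(w)$ over the $r$-patterns of length at most $n$.

In particular, $D_L^2(n)$ is the least $k$ such that

$$x\in W_k(\alpha,\beta)\iff x\in M_W(\alpha,\beta),\qquad W=\bar uL\bar v,$$

whenever $\alpha,\beta\neq\varepsilon$ and $|u\alpha x\beta v|\le n$. The case $r=1$ corresponds to one of $\alpha,\beta$ being empty. Implied constants may depend on $L$ and $r$.

**Example 1.** Let $W=\{a^ib^j;\ i\ne j\}$, $(\alpha,\beta)=(aa,b)$ and $x=b^k$. Then $\alpha^ix\beta^i\in W$ for every $i$ except $k$. So no constant number of rounds suffices for this language.

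A transition of a *pushdown automaton* (PDA) reads one letter or nothing. It also pushes one symbol, pops one specified symbol, or leaves the stack alone. The automaton starts in a state $s_0$ with empty stack and accepts in a state $f$ with any stack. Its *size* is the number of transitions. It is *proper* if every cycle of its transition graph contains a transition that reads a letter.

**Definition 2.** A *template* is a concatenation of letters and of bracketed strings $[y]$, called *items*; brackets are not nested. A *selection* from it is obtained by deleting some items and erasing the brackets of the others.

## 3. Pumps, Lattices and Long Strings

### 3.1. Removal of Pumps

Fix a grammar in Chomsky normal form for $L-\{\varepsilon\}$, with $g$ variables. Fix an $r$-pattern $w$, and put $n=\sum|\alpha_j|$ and $\ell=\sum|u_j|$. A *tree* will mean a derivation tree of some $w(\mathbf i)$, and a *node* will mean a node labelled by a variable.

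Give the $t$-th letter of each copy of $\alpha_j$ the colour $(j,t)$, and give the letters of the $u_j$ the colour $*$. The *type* of a node consists of its variable and the colours of the first and last letters below it. There are at most $h=g(n+1)^2$ types.

A *pump* is the part of a tree between two nodes of the same type, one properly below the other, provided that this part contains no letter of colour $*$. Its *size* is its number of letters.

If the first letters below the two nodes have colour $*$, they coincide. If they have colour $(j,t)$, the left side of the pump is a power of the conjugate of $\alpha_j$ that begins at position $t$. The right side is symmetric. Hence removing the pump changes a tree of $w(\mathbf i)$ into a tree of $w(\mathbf i-\mathbf p)$, where $\mathbf p\in\mathbb N^r-\{\mathbf0\}$ and $\|\mathbf p\|_1$ is at most the size. We call $\mathbf p$ the *vector* of the pump. Inserting the pump at any node of its type, in any tree, adds $\mathbf p$ to the exponents. Neither operation changes the types of the remaining nodes.

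**Lemma 1.** *Let $B=h2^{h+1}$. Every tree with more than $(\ell+1)B$ letters contains a pump of size at most $B$.*

*Proof.* Call a node free if no letter of colour $*$ lies below it, and measure height in nodes. If some free node has height greater than $h$, take a free node of height $h+1$. A longest path from it contains a pump of size at most $2^h$.

Otherwise every free node has at most $2^{h-1}$ letters below it. Group the other nodes by the set of $*$-letters below them. There are at most $2\ell$ groups, and each is a path. Between consecutive nodes of a group, the side branch is free. So a group with more than $h$ nodes contains a pump of size at most $h2^{h-1}$. If there is no such group, the tree has at most $\max(2^{h-1},\ell+\ell h2^h)\le(\ell+1)B$ letters. ∎

**Lemma 2.** *Let $B\geq1$, and let $\mathcal P$ be a class of pumps of size at most $B$. Suppose that every tree with more than $(\ell+1)B$ letters contains a member of $\mathcal P$. Put $T=(\ell+1)B^r$, and take a tree of $w(i\mathbf 1)$ with $i>T$. Then, for some integer $1\le\Delta\le B^r$, the vector $\Delta\mathbf 1$ is a nonnegative integer combination of the vectors of at most $r$ members of $\mathcal P$ whose types occur in this tree.*

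*Proof.* Remove members of $\mathcal P$ until a tree of $w(\mathbf b)$ with $\|\mathbf b\|_1\le(\ell+1)B$ remains. By Carathéodory's theorem,

$$i\mathbf 1-\mathbf b=\lambda_1\mathbf p_1+\dots+\lambda_s\mathbf p_s,$$

where $\lambda_t\ge0$ and the $\mathbf p_t$ are linearly independent vectors of removed pumps. Complete them by unit vectors to the columns of an invertible matrix $Q$. Put $\Delta=|\det Q|$ and $\mathbf c=\Delta Q^{-1}\mathbf 1\in\mathbb Z^r$.

The absolute value of a determinant is at most the product of the $1$-norms of its columns. Hence $\Delta\le B^r$, and Cramer's rule gives $\|\Delta Q^{-1}\mathbf b\|_\infty\le T$. Now

$$i\mathbf c=\Delta Q^{-1}\mathbf b+\Delta(\lambda_1,\dots,\lambda_s,0,\dots,0).$$

Since $i>T$, we get $c_t\ge0$ for $t\le s$ and $c_t=0$ for $t>s$. Thus $\Delta\mathbf 1=\sum_{t\le s}c_t\mathbf p_t$. ∎

**Theorem 1.** *For every CFL $L$, with the above notation and $B=h2^{h+1}$,*

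$$\delta_L(w)\le(\ell+1)B^r+B^{rh^r}\le(\ell+1)2^{O(n^2)}+2^{O(n^{2r+2})}.$$

*Proof.* For each nonempty set $U$ of at most $r$ types, choose an integer $\Delta_U\in[1,B^r]$ such that $\Delta_U\mathbf 1$ is a sum of vectors of pumps with types in $U$. If there is none, put $\Delta_U=1$. Then $P=\prod_U\Delta_U\le B^{rh^r}$. By Lemmas 1 and 2, insertion of pumps gives

$$i>T\ \text{ and }\ w(i\mathbf 1)\in L\quad\Longrightarrow\quad w((i+P)\mathbf 1)\in L. \tag{1}$$

So the first failure cannot exceed $T+P$. ∎

Given a bound on $g$, this is a stopping rule for Procedure DER that is correct on every sample. For fixed $(\alpha,\beta)$, its number of rounds is linear in $|uxv|$.

### 3.2. Avoidance of a Lattice

Let $N$ be a positive integer, and let $E$ be an $r\times r$ matrix over $\mathbb N$ whose row sums are less than $N$. Put

$$Q=3NI+E,\qquad Z=\{N,\dots,5N\}^r-\{3N\mathbf 1\},$$

$$S(E)=\{E\mathbf 1+Q\mathbf k+\mathbf z;\ \mathbf k\in\mathbb N^r,\ \mathbf z\in Z\}.$$

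**Lemma 3.** *The matrix $Q$ is invertible, and all coordinates of $Q^{-1}\mathbf 1$ are positive. For every integer $i\ge6N$,*

$$i\mathbf 1\in S(E)\iff i\mathbf 1\notin Q\mathbb Z^r .$$

*Proof.* For every real $\boldsymbol\zeta\ne\mathbf 0$ we have

$$\|Q\boldsymbol\zeta\|_\infty>2N\|\boldsymbol\zeta\|_\infty. \tag{2}$$

So $Q$ is invertible, and $\boldsymbol\zeta=Q^{-1}\mathbf 1$ satisfies $3N\zeta_j=1-(E\boldsymbol\zeta)_j\ge1/2$.

The members of $S(E)$ are the vectors $Q\mathbf k+\mathbf y$ with integral $\mathbf k\ge\mathbf 1$ and integral $\mathbf y$ satisfying $0<\|\mathbf y\|_\infty\le2N$. By (2), none lies in $Q\mathbb Z^r$. Conversely, suppose $i\mathbf 1\notin Q\mathbb Z^r$, and round $i\boldsymbol\zeta\ge\mathbf 1$ to a nearest integer vector $\mathbf k\ge\mathbf 1$. Then $\mathbf y=i\mathbf 1-Q\mathbf k$ is nonzero and $\|\mathbf y\|_\infty\le4N/2$. ∎

### 3.3. Generation of a Long String

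Let $d\ge2$, $V=\{0,\dots,2^d-1\}^d$ and $H=|V|=2^{d^2}$. For $p\in V$, let $\operatorname{val}(p)\in[0,H)$ be the number with digits $p$ in base $2^d$. In this subsection $\|\cdot\|$ is the Euclidean norm.

We want a recursive procedure whose running length doubles $H^2$ times, although its state holds only one vector. The level of a call will be determined by its argument together with its result. The difficulty is to force two successive calls to agree in both.

The following procedure receives its argument and returns its result in a register $R$. A failed check blocks the computation.

**Procedure DOUBLE.**

Step 1. Read $a$.

Step 2. If $R=\mathbf 0$, either go to step 10 or continue.

Step 3. Push a bit $c$, equal to $1$ exactly when $R=\mathbf 0$. Replace $R$ by the $p\in V$ with $\operatorname{val}(p)\equiv\operatorname{val}(R)-1\pmod H$.

Step 4. Push two copies of $p$ and call DOUBLE. Let $q$ be the result.

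Step 5. Pop one copy of $p$, computing $\nu=\|q\|^2$ and setting $R\leftarrow p+q$. Push $\nu$.

Step 6. Guess $p',q'\in V$ with $p'+q'=R$. Push the pairs of coordinates $(p'_k,q'_k)$, set $R\leftarrow p'$, and call DOUBLE.

Step 7. Pop the pairs, checking that the result is $q'$ and setting $R\leftarrow p'+2q'$. Pop $\nu$ and check that $\|q'\|^2=\nu$.

Step 8. Pop the other copy of $p$, setting $R\leftarrow R-p$. Check that $\|R\|^2=4\nu$, and set $R\leftarrow R/2$.

Step 9. Pop $c$. If $c=1$, check that $\operatorname{val}(R)<H-1$ and increase $\operatorname{val}(R)$ by $1$.

Step 10. Read $a$ and return.

The *lazy* version calls itself in steps 4 and 6, and otherwise differs only in step 2. There, whatever $R$ is, it may replace $R$ by any member of $V$ and go to step 10.

**Proposition 1.** *Both versions can be implemented by a proper PDA of size $H2^{O(d)}$.*

*Proof.* Vectors are guessed, pushed, popped and rewritten one coordinate at a time. Pushing uses increasing order of coordinates, popping uses decreasing order, and norms are accumulated on the way. A state therefore holds a program position, one vector in $\{0,\dots,3\cdot2^d-1\}^d$, and a bounded number of integers of magnitude $O(d4^d)$. This gives $H2^{O(d)}$ states, each with $2^{O(d)}$ transitions.

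A call pushes a return address, and a return pops it. All other transitions advance the program position or the coordinate index. Since every call is followed by step 1 and every return is preceded by step 10, every cycle reads a letter. ∎

**Proposition 2.** *A completed call with argument $y\in V$ restores the stack and has its result in $V$. For $y,z\in V$, put $t=\operatorname{val}(y)+H\operatorname{val}(z)$. The numbers of letters read by completed calls with argument $y$ and result $z$ form the set*

$$\{2^{t+2}-2\},\qquad\text{or, in the lazy version,}\qquad\{2,6,10,\dots,2^{t+2}-2\}.$$

*Proof.* Consider a completed call which does not jump in step 2. By induction on nesting, its inner calls restore the stack and have results in $V$. The vector tested in step 8 is $p'+2q'-p=q+q'$. Hence

$$\|q-q'\|^2=2\|q\|^2+2\|q'\|^2-\|q+q'\|^2=0 .$$

So $q'=q$ and $p'=p$, and step 8 leaves $R=q$. This proves the first assertion. Steps 3 and 9 give $\operatorname{val}(p)+H\operatorname{val}(q)=t-1$; in particular $t\ge1$.

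Conversely, let $t\ge1$ and let $(p,q)$ be the pair with index $t-1$. Any two completed calls from $p$ to $q$ pass all the checks and form a call from $y$ to $z$.

The required sets therefore satisfy $S_0=\{2\}$ and $S_t=2+S_{t-1}+S_{t-1}$. In the lazy version, $2$ is adjoined to each $S_t$. The formulas follow by induction. ∎

**Corollary 1.** *Put $N=2^{H^2}+1$. A PDA containing both versions can perform either of the following tasks, restoring its stack, with $O(1)$ further transitions:*

(1) *read exactly $2^t$ letters $a$, for a prescribed $0\le t\le H^2$;*

(2) *read a freely chosen number of letters $a$ from $[0,2N-1]$.*

*Proof.* Each place of call has its own return address, and prescribes the argument and the result. For (1) with $t\ge2$, use the pair with index $t-2$ and read two more letters. For (2), use the lazy version with index $H^2-1$ and read up to three more letters. The remaining small numbers are read directly. ∎

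## 4. Pumping Depth for Linear Languages

Let $K_0$ consist of the strings $y\#z^{\rm rev}$, where $y$ and $z$ are templates over $\{0,1,a,b\}$ with a common selection. A one-turn PDA accepts $K_0$, so it is linear.

**Lemma 4.** *Let $\mathcal A$ be a finite automaton over $\{a,b\}$ with $m\ge2$ transitions, possibly empty ones, one initial state and one final state. Suppose every cycle reads both letters. There is a $2$-pattern $w$ of length $O(m\log m)$ such that $w(i,j)\in K_0$ if and only if $\mathcal A$ accepts a string with $i$ letters $a$ and $j$ letters $b$.*

*Proof.* Give the states and transitions distinct binary codes $\langle\cdot\rangle$ of a common length $O(\log m)$. Let $a_t$ be $a$ if the transition $t$ reads $a$, and $\varepsilon$ otherwise. Define $b_t$ likewise. If $t$ leads from $s$ to $s'$, its left item is $[\langle s\rangle b_t\langle t\rangle]$ and its right item is $[\langle t\rangle a_t\langle s'\rangle]$.

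Let $Y$ list the left items so that $t$ precedes $t'$ whenever $t'$ can follow $t$ and $a_t=\varepsilon$. Let $Y'$ list the right items so that $t$ precedes $t'$ whenever $t'$ can follow $t$ and $b_{t'}=\varepsilon$. These orders exist by the hypothesis on cycles. Put

$$y=(Ya)^iY\langle f\rangle,\qquad z=\langle s_0\rangle Y'(bY')^j .$$

Comparing the two factorizations of a common selection shows that it has the form

$$\langle s_0\rangle b_{t_1}\langle t_1\rangle a_{t_1}\langle s_1\rangle\cdots b_{t_k}\langle t_k\rangle a_{t_k}\langle f\rangle$$

for an accepting path $t_1\cdots t_k$. It has $i$ letters $a$ because $Y$ has none, and $j$ letters $b$ because $Y'$ has none. Conversely, the chosen orders allow this string to be selected from both templates for every such path. Finally, $y\#z^{\rm rev}$ is $w(i,j)$ for a $2$-pattern $w$. ∎

**Theorem 2.** *Every linear language $L$ satisfies $D_L^2(n)\le2^{O(n\sqrt{\log n})}$. Moreover, $D^2_{K_0}(n)\ge2^{\Omega(n/\log n)}$.*

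*Proof.* (1) *The upper bound.* Use the notation of section 3.1 with rules of the forms $A\to\hat cA'$, $A\to A'\hat c$, $A\to c$ and $\hat c\to c$. The nodes not labelled by a variable $\hat c$ form a path, and each of them emits one letter.

Define a directed graph on types. There is an edge from $(A,\kappa,\kappa')$ to $(A',\kappa^+,\kappa')$ if $\kappa\ne*$, the letter of colour $\kappa$ is $c$, and $A\to\hat cA'$ is a rule. Here $\kappa^+$ is the cyclic successor of $\kappa$ in its $\alpha_j$. Symmetrically, a rule $A\to A'\hat c$ moves $\kappa'$ to its cyclic predecessor. A closed walk through a type can be inserted as a pump at any node of that type.

A tree with more than $(\ell+1)(h+1)$ letters has $h+1$ consecutive path nodes emitting no $*$-letter. A closest pair of equal types among them bounds a pump which is a simple cycle. So Lemma 2 applies to simple cycles, with $B=h+1$.

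For a strongly connected component $C$, let $a_C$ and $b_C$ be the largest first and second coordinates of the vectors of its simple cycles, or $0$ if it has none. Then $a_C\le|C|/|\alpha_1|$. Also $a_C=0$ unless every type in $C$ carries a colour of $\alpha_1$, and there are at most $2g|\alpha_1|(n+1)$ such types. Hence

$$\sum_Ca_C\le2g(n+1),\qquad\text{and likewise}\qquad\sum_Cb_C\le2g(n+1).$$

In each component choose, where possible, one simple cycle with vector $\mathbf q$ satisfying $q_1>q_2$, and one with vector $\mathbf q'$ satisfying $q_1'<q_2'$. For $\mathbf q$ chosen in $C$ and $\mathbf q'$ chosen in $C'$, put $\Delta_{CC'}=q_1q_2'-q_2q_1'$. Then $1\le\Delta_{CC'}\le a_Cb_{C'}$ and

$$\Delta_{CC'}\mathbf 1=(q_2'-q_1')\mathbf q+(q_1-q_2)\mathbf q'. \tag{3}$$

Let $\Lambda$ be the least common multiple of all $\Delta_{CC'}$ and of $1,\dots,2g(n+1)$. These numbers have sum $O(n^2)$. By Landau's theorem [1], positive integers with sum at most $s$ have least common multiple $2^{O(\sqrt{s\log s})}$. Thus $P=4h^2\Lambda\le2^{O(n\sqrt{\log n})}$. It remains to verify implication (1).

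Take the cycles supplied by Lemma 2. If one has a vector $(c,c)$, then $c$ divides $P$, and we insert it $P/c$ times.

Otherwise there are two, on opposite sides of the diagonal, lying in components $C$ and $C'$ as above. Join a type occurring in the tree to the chosen cycle of each component by a closed walk of length at most $2h$. Let $\mathbf z$ be the total vector of these two walks. By Cramer's rule, $\Delta_{CC'}\mathbf z$ is an integer combination of $\mathbf q,\mathbf q'$ with coefficients at most $4h^2$. By (3), $P\mathbf 1$ is an integer combination with coefficients at least $4h^2$. Insert both walks $\Delta_{CC'}$ times, and make up $P\mathbf 1-\Delta_{CC'}\mathbf z$ with the chosen cycles. This proves (1), so $\delta_L(w)\le(\ell+1)(h+1)^2+P$.

(2) *The lower bound.* Let $N\ge8$ be even, and put

$$E_{pq}=\begin{pmatrix}p&q\\6&0\end{pmatrix}\qquad(0\le p<N/2,\quad1\le q\le N/2).$$

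The language

$$\Big(\bigcup_pa^pb^6(a^{3N+p}b^6)^*\Big)\Big(\bigcup_qa^q(a^qb^{3N})^*\Big)\{a^{z_1}b^{z_2};\ \mathbf z\in Z\}\ \cup\ \{(ab)^i;\ i<6N\}$$

has an automaton with $O(N^2)$ transitions satisfying the hypothesis of Lemma 4. Its first part has Parikh image $\bigcup S(E_{pq})$. By Lemma 3, the missing vectors $i\mathbf 1$ are exactly those with $i\ge6N$ that lie in every lattice $(3NI+E_{pq})\mathbb Z^2$. Such $i$ exist, since the lattices have finite index.

The determinant of $3NI+E_{pq}$ is $6\mu$, where $\mu=\frac N2(3N+p)-q$ runs through $N^2/4$ consecutive integers starting at $(3N^2-N)/2$. For a missing $i\mathbf 1$, Cramer's rule shows that $\mu$ divides $i(3N-q)$. So every prime in this interval divides $i$. The prime number theorem gives $i\ge2^{\Omega(N^2)}$, while the pattern of Lemma 4 has length $O(N^2\log N)$. ∎

## 5. Pumping Depth for CFL's

Regard the letters $0,1,2$ as instructions to push these symbols, and $0',1',2'$ as instructions to pop them. Let $K$ be the set of templates over these six letters having a selection that can be executed from the empty stack. The final stack is arbitrary. A PDA can guess and execute the selection, so $K$ is a CFL.

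**Lemma 5.** *For every proper PDA of size $m\ge2$, there are strings $u,v$ and a nonerasing morphism $\varphi$ such that the PDA accepts $y$ if and only if $u\varphi(y)v\in K$. The strings $u$, $v$ and the images of letters have length $O(m\log m)$.*

*Proof.* Give the states and stack symbols distinct binary codes of a common length $O(\log m)$. For a transition $t$ from $s$ to $s'$, let $I_t$ be the instruction string that pops $\langle s\rangle$, performs the coded stack operation, and pushes $\langle s'\rangle$.

Let $Y$ list the items $[I_t]$ of the transitions that read nothing, with $t$ before $t'$ whenever $t'$ can follow $t$. This is possible because the PDA is proper. Put

$$u=\langle s_0\rangle,\qquad\varphi(a)=Y\Big(\prod_{t\text{ reads }a}[I_t2]\Big)2',$$

and let $v$ be $Y$ followed by the instructions that pop $\langle f\rangle$.

The final $2'$ forces at least one item $[I_t2]$ to be selected. After that, no other can be selected, since each begins by popping $0$ or $1$. Thus an executable selection from $\varphi(a)$ describes precisely a sequence of empty moves followed by one move reading $a$. ∎

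From now on $r$ is fixed, $d$ is large, $H=2^{d^2}$ and $N=2^{H^2}+1$. Choose distinct odd primes $\pi_{j,q}<H^2$ for $1\le j\le r$ and $0\le q<H$. For $0\le p,q<H$ put

$$\rho_j(p)=2pH^{j+1},\qquad\sigma_1(q)=2\pi_{1,q},\qquad\sigma_j(q)=\pi_{j,q}\quad(j>1).$$

Let $\omega=(p_1,q_1,\dots,p_r,q_r)$ range over all $H^{2r}$ choices. Given an integer $\theta\ge0$, let $E_\omega$ be the matrix whose $j$-th column is

$$(\theta+\rho_j(p_j))\,\mathbf e_j+\sigma_j(q_j)\,\mathbf e_{j+1}.$$

Here the $\mathbf e_j$ are the unit vectors, and $\mathbf e_{r+1}=\mathbf e_1$. Put $Q_\omega=3NI+E_\omega$.

**Lemma 6.** *There is $\theta\le H^{O(1)}$ such that every positive integer $i$ with $i\mathbf 1\in\bigcap_\omega Q_\omega\mathbb Z^r$ satisfies $\log_2i\ge H^{2r+2}/2$.*

*Proof.* We have $\det Q_\omega=f_\omega(3N+\theta)$, where

$$f_\omega(X)=\prod_j(X+\rho_j(p_j))+(-1)^{r-1}\prod_j\sigma_j(q_j).$$

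These monic polynomials are distinct. For $r=1$, the constant term $2p_1H^2+2\pi_{1,q_1}$ determines $\omega$. For $r\ge2$, the coefficient of $X^{r-1}$ determines the $p_j$, and then the constant term determines the $q_j$.

They are also irreducible, by Eisenstein's criterion at $2$ when $r\ge2$. Their pairwise resultants are therefore nonzero integers, bounded in absolute value by an integer $J$ with $2\le J\le H^{O(1)}$. Consequently, for every $\theta$,

$$\gcd(\det Q_\omega,\det Q_{\omega'})\le J\qquad(\omega\ne\omega'). \tag{4}$$

Let $\theta$ range over $0,\dots,J-1$. For large $d$, the row and column sums of $E_\omega$ are less than $N$, and $\det Q_\omega\ge N^r$. A prime $\lambda\le J$ divides $\det Q_\omega$ for at most $r\lceil J/\lambda\rceil\le2rJ/\lambda$ values of $\theta$. By averaging, we can fix $\theta$ so that at most $2rH^{2r}\ln J$ pairs $(\omega,\lambda)$ have this divisibility.

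Let $F_\omega$ be the product of those maximal prime power divisors of $\det Q_\omega$ that exceed $J$. By (4), the $F_\omega$ are pairwise coprime. By the choice of $\theta$,

$$\prod_\omega F_\omega\ge\big(N^rJ^{-2r\ln J}\big)^{H^{2r}}.$$

Let $c_\omega$ be the determinant obtained from $Q_\omega$ by replacing the first column with $\mathbf 1$. It is positive by Lemma 3, and at most $r(4N)^{r-1}$. If $i\mathbf 1\in Q_\omega\mathbb Z^r$, then $\det Q_\omega$ divides $ic_\omega$. Hence $\prod F_\omega$ divides $i\prod c_\omega$, and

$$\log_2i\ge H^{2r}\big(\log_2N-O(\log^2H)\big)\ge H^{2r+2}/2 .\qquad∎$$

Fix this $\theta$. The next lemma handles all $H^{2r}$ lattices with an automaton of size only $H^{1+o(1)}$.

**Lemma 7.** *There is a proper PDA of size $H2^{O(d)}$ that rejects $a_1^i\cdots a_r^i$ for some $i$, but only for values with $\log_2i\ge H^{2r+2}/2$.*

*Proof.* Include both versions of DOUBLE for each letter, and write $a_{r+1}=a_1$. We use three kinds of parts.

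(1) Part $A_j$ guesses $p$ and reads $\theta+\rho_j(p)$ letters $a_j$. It then makes any number of rounds, each reading $3N+\theta+\rho_j(p)$ letters $a_j$, and forgets $p$.

(2) Part $A'_j$ guesses $q$ and reads $\sigma_j(q)$ letters $a_{j+1}$. It then makes any number of rounds, each reading $\sigma_j(q)$ more, and forgets $q$.

(3) Part $C_j$ reads $z_j$ letters $a_j$, where $z_j$ is $3N$, or lies in $N+[0,2N-1]$, or lies in $3N+1+[0,2N-1]$. One bit of control ensures that not every $z_j$ is $3N$.

Run the parts in the order

$$A'_r\,C_1\,A_1\quad A'_1\,C_2\,A_2\quad\cdots\quad A'_{r-1}\,C_r\,A_r ,$$

which for $r=1$ is $A_1'C_1A_1$. Of $A_j$ and $A_j'$, the earlier pushes a marker and then one token per round. The later pops one token per round and then the marker. These pairs are well nested, so the stack enforces exactly that $A_j$ and $A_j'$ make the same number $k_j$ of rounds. This branch therefore accepts precisely the strings $a_1^{i_1}\cdots a_r^{i_r}$ with $\mathbf i\in\bigcup_\omega S(E_\omega)$.

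A second branch uses task (2) of Corollary 1 four times, and accepts the strings $a_1^{i_1}\cdots a_r^{i_r}$ with $i_1\le8N-4$.

There are $O(H)$ prescribed numbers of letters to be read. Each is a sum of $O(\log H)$ powers of two not exceeding $2^{H^2}$. By Corollary 1 they cost $O(H\log H)$ transitions in all, so Proposition 1 gives the size bound. Every round reads a letter directly or calls DOUBLE, so the PDA is proper.

Since $8N-4\ge6N$, Lemma 3 shows that $a_1^i\cdots a_r^i$ is rejected exactly when $i>8N-4$ and $i\mathbf 1\in\bigcap_\omega Q_\omega\mathbb Z^r$. Large multiples of $\prod_\omega\det Q_\omega$ qualify, and Lemma 6 bounds every such $i$ from below. ∎

**Theorem 3.** *Fix $r\ge1$. Every CFL $L$ satisfies*

$$D_L^r(n)\le2^{O(n^{2r+2})}.$$

*The CFL $K$, which does not depend on $r$, satisfies for all large $n$*

$$\log_2D^r_K(n)\ge n^{2r+2}\,2^{-O(\sqrt{\log n})}.$$

*In particular, $D_K^1(n)=2^{n^{4-o(1)}}$ and $D_K^2(n)=2^{n^{6-o(1)}}$.*

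*Proof.* The upper bound follows from Theorem 1. Apply Lemma 5 to the PDA of Lemma 7, and put

$$w=(u,\varphi(a_1),\varepsilon,\varphi(a_2),\dots,\varepsilon,\varphi(a_r),v).$$

This pattern has length at most $2^{d^2+Cd}$ for a constant $C$, and $\log_2\delta_K(w)\ge2^{(2r+2)d^2}/2$. Given $n$, take the largest $d$ with $d^2+Cd\le\log_2n$. Then $d^2\ge\log_2n-O(\sqrt{\log n})$, which gives the lower bound. ∎

**Corollary 2.** *Among unary PDA's of size at most $m$, the largest number of states of an equivalent minimal deterministic finite automaton is $2^{m^{4-o(1)}}$. So is the largest length of a shortest rejected string, among those that reject some string.*

*Proof.* The usual construction, with variables for balanced runs between pairs of states, gives a grammar in Chomsky normal form with $O(m^2)$ variables for the nonempty accepted strings. By [8], a unary grammar in this form with $h\ge2$ variables has an equivalent deterministic finite automaton with at most $2^{h^2}$ states. Thus $2^{O(m^4)}$ states suffice.

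Lemma 7 with $r=1$, and $d$ chosen as in Theorem 3, gives a shortest rejected string of length at least $2^{m^{4-o(1)}}$. A deterministic automaton has more states than the length of its shortest rejected string, so both assertions follow. ∎
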